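\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}
\newtheorem{lema}{Lemma}
\newcounter{remark}
\newenvironment{remark}{\refstepcounter{remark}\par\medskip\noindent{\bf Remark\ \theremark}\ }{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}

\title{Sharp worst-case bounds in the number of modes for POD approximations of control-affine infinite horizon problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced order methods for Hamilton-Jacobi-Bellman equations replace a controlled system in $\R^n$ by its Galerkin projection onto $r$ modes, usually obtained by proper orthogonal decomposition (POD). We determine how fast the resulting error in the optimal value can be guaranteed to decay with $r$. We study discounted problems with one initial state, a fixed number of bounded controls and control-affine dynamics, whose data have $s\ge2$ derivatives bounded independently of $n$. For a fixed and sufficiently large discount rate, the worst-case error has exact order $(\log r)^{-s(s+1/2)}$ if the modes are chosen from the dynamics alone. POD with time derivative snapshots attains this order for suitable controls. If the modes may also depend on the cost, the exact order is $(\log r)^{-(2s-1)(s+1/2)}$. The lower bounds hold for every fixed discount rate. They come from a system with one additive control and a cost that depends only on the state, and they apply to every subspace of dimension up to $n/2$.
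\end{abstract}

\section{Introduction}

This paper deals with the number of modes that a reduced order model needs in order to approximate an optimal control problem. Dynamic programming leads to a Hamilton-Jacobi-Bellman (HJB) equation in the state space $\R^n$. When $n$ is large, a common remedy is to project the dynamics onto a space of dimension $r$ computed by proper orthogonal decomposition (POD), and to solve the HJB equation there. The size of the reduced mesh is exponential in $r$, so it matters how large $r$ has to be.

For infinite horizon problems this procedure is analyzed in \cite{AFV}. In \cite{FGN}, de Frutos, Garc\'{\i}a-Archilla and Novo propose a variant whose snapshots are time derivatives of the state. Their error bounds have two parts. One depends on the time step and the mesh diameter. The other is the difference between the full and the reduced value functions, which no refinement of the mesh removes. In \cite[Lemma 4]{FGN} this difference is bounded by projection errors along two trajectories, driven by the optimal controls of the full and of the reduced problem. In \cite[Lemmas 5 and 6]{FGN} the projection errors are bounded in terms of the tail of the POD eigenvalues and of certain distances to the set of snapshots. No rate in $r$ is given for those distances. Let us observe that the second trajectory depends on the POD space itself, so that it changes whenever the space is enriched.

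Related questions have been studied by several authors. Convergence of Galerkin approximations of nonlinear optimal control problems is proved in \cite{CKL}. Adjoint snapshots are used in \cite{HV}, and in \cite{KV} the POD basis is coupled to the optimality system. The limits of linear reduction are usually measured by Kolmogorov widths. For linear input-output systems these are related to Hankel singular values in \cite{UG}. In \cite{CD} it is shown that holomorphic maps preserve algebraic decay of widths, up to a loss in the exponent. A slow algebraic decay is proved for wave problems in \cite{GU}, and slow decay in parametric linear-quadratic control is treated in \cite{KLM}. In operator learning, the authors of \cite{LS} show that finite smoothness can force a number of parameters that is exponential in a power of the inverse accuracy. A lower bound for a width does not give a lower bound for the error in the optimal value at one initial state, since a well chosen space might only have to resolve the optimal trajectory. We know of no earlier result that determines the worst-case order of this error for nonlinear systems of finite smoothness.

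Here we determine that order. We assume that the dynamics are affine in a fixed number of bounded controls, that the data have $s\ge 2$ derivatives bounded independently of $n$, and that the discount rate is fixed and large enough. The smoothness assumed in \cite{FGN} corresponds to $s=2$. If the space is chosen without knowledge of the cost, as happens when the snapshots come from prescribed controls, the best worst-case error is of order
$$
(\log r)^{-s(s+1/2)},\qquad\hbox{that is, }(\log r)^{-5}\hbox{ for }s=2.
$$
The POD space of \cite{FGN} attains this order for a suitable family of controls. If the space may be chosen with complete knowledge of the problem, the order is
$$
(\log r)^{-(2s-1)(s+1/2)},\qquad\hbox{that is, }(\log r)^{-15/2}\hbox{ for }s=2.
$$
For the second lower bound we construct one problem in $\R^n$ for which \emph{every} orthogonal Galerkin projection onto at most $n/2$ modes underestimates the optimal value. Therefore no choice of snapshots, adjoint information or basis updating gives an algebraic rate over the class. For dynamics that are not affine in the control we obtain logarithmic upper bounds with smaller exponents, which we do not claim to be sharp.

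The upper bounds rest on an estimate, independent of $n$, for the metric entropy of the reachable set. Its proof combines expansions in iterated integrals, used for control systems in \cite{GK}, with Gaussian comparison inequalities. The resulting gain of $1/2$ in the exponent is analogous to the one known for convex hulls \cite{CKP}. We then use local Taylor polynomials, in the spirit of \cite{CD}, a determinant argument from \cite{DPW}, and the dual weighted residual identity \cite{BR}. In the lower bounds, placing disjoint bumps on an embedded hypercube is a standard device, used for example in \cite{LS}. The additional ingredient is a cost through which the reduced controller profits from any defect of the subspace.

The paper is organized in the following way. Section 2 contains the model problem and the known results that we need. The upper bounds are proved in Section 3. In Section 4 we construct the example and obtain the matching lower bounds. Some conclusions close the paper.

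\section{Model problem and reduced order approximation}

We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the Euclidean inner product and norm. Integers $s\ge2$ and $m\ge1$ and a discount rate $\lambda>0$ are fixed. The letters $C$ and $c$ denote positive constants that depend only on $s$, $m$ and $\lambda$, and never on $n$. For a map $\phi$ on $\R^n$ whose derivative of order $s-1$ is Lipschitz-continuous, $\|\phi\|_s$ is the largest of the essential suprema of the operator norms of $D^l\phi$, $0\le l\le s$.

Let $U=[-1,1]^m$. A control is a measurable function $u:[0,\infty)\to U$. We consider
\begin{equation}\label{sys}
\dot y=f(y,u),\quad y(0)=0\in\R^n,\qquad J(u)=\int_0^\infty g(y(t),u(t))e^{-\lambda t}\,dt,
\end{equation}
and the optimal value $v=\inf_uJ(u)$. We use the following hypotheses.
\begin{itemize}
\item (H1) The functions $f$ and $g$ are Lipschitz-continuous in $u$ with constant $1$, and $\|f(\cdot,u)\|_s\le1$, $\|g(\cdot,u)\|_s\le1$ for all $u\in U$.
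\item (H2) With the convention $u_0=1$, the dynamics have the form
$$
f(y,u)=\sum_{j=0}^mu_jf_j(y),\qquad \sum_{j=0}^m\|f_j\|_s\le1.
$$
\end{itemize}
Other values of the bounds reduce to these by rescaling time and cost, which rescales $\lambda$. For $s=2$, (H1) consists of the Lipschitz, boundedness and second difference conditions of \cite[Section 2]{FGN}, except that we take all bounds globally and in the Euclidean norm.

Let $V\subset\R^n$ be a subspace, let $P$ be the orthogonal projection onto $V$ and let $Q=I-P$. The reduced problem is
\begin{equation}\label{red}
\dot y^V=Pf(y^V,u),\quad y^V(0)=0,\qquad J^V(u)=\int_0^\infty g(y^V(t),u(t))e^{-\lambda t}\,dt,
\end{equation}
with value $v^V=\inf_uJ^V(u)$. This is the reduced value function of \cite[Section 3.2]{FGN} at the initial state. Our subject is the error $|v-v^V|$.

In \cite{FGN} the space $V$ is obtained from $p$ trajectories and the times $t_l=lT/M$, $0\le l\le M$. Each trajectory provides $M+1$ snapshots. Up to scalar factors, they are its mean over these times and the derivatives $\dot y(t_1),\ldots,\dot y(t_M)$. We call them \emph{time derivative snapshots}. When all modes are retained, the POD space is their span and the tail of the eigenvalues is zero.

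For a bounded set $A$ in a Euclidean space, $H(A,\varepsilon)$ is the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $A$. The Gaussian width of $A$ is $\Gamma(A)=\mathbb E\sup_{a\in A}(G,a)$, where $G$ is a standard Gaussian vector. It is the supremum of the widths of the finite subsets of $A$. In the next lemma, (a) and (b) are elementary, (c) follows from the Sudakov-Fernique inequality and (d) is Sudakov's inequality, see \cite[Chapter 7]{Ver}.

\begin{lema}\label{gauss}
Let $A$ and $B$ be bounded sets and let $\rho=\sup_{a\in A}\|a\|$.
\begin{itemize}
\item[\rm(a)] If $A$ lies in a subspace of dimension $d$, then $\Gamma(A)\le\rho\sqrt d$.
\item[\rm(b)] $\Gamma(A+B)=\Gamma(A)+\Gamma(B)$ and $\Gamma([-1,1]A)\le2\Gamma(A)+\rho$.
\item[\rm(c)] If $\|F(a,b)-F(a',b')\|\le L_1\|a-a'\|+L_2\|b-b'\|$ on $A\times B$, then $\Gamma(F(A\times B))\le\sqrt2\,(L_1\Gamma(A)+L_2\Gamma(B))$.
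\item[\rm(d)] $H(A,\varepsilon)\le C\,\Gamma(A)^2/\varepsilon^2$ for all $\varepsilon>0$.
\end{itemize}
\end{lema}

We also need some facts from \cite[Chapter 7]{FV}. The signature of a Lipschitz path $\gamma$ in $\R^{m+1}$ is the family of iterated integrals
$$
S_I=\int_{\tau_1<\cdots<\tau_k}d\gamma_{i_1}(\tau_1)\cdots d\gamma_{i_k}(\tau_k),\qquad S_\emptyset=1,
$$
indexed by the words $I=i_1\cdots i_k$ in the letters $0,\ldots,m$ of length $|I|=k\le s$. In the tensor algebra truncated at level $s$, the signature over $[0,t]$ solves $\dot S=S\otimes\dot\gamma$, and the signatures form a group. Let $\ell(S)$ be the least length of a path with signature $S$, so that $|S_I|\le\ell(S)^{|I|}$. Then $\ell(S^{-1}\otimes S')$ is a left-invariant distance, which is homogeneous under dilations and has compact closed balls. Hence a ball of radius $\Lambda\rho$ can be covered by a number of balls of radius $\rho$ that depends only on $\Lambda$, $s$ and $m$.

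\section{Upper bounds for the POD approximation}

Throughout this section (H1) is assumed. We set
\begin{equation}\label{alpha}
\alpha=s+\tfrac12\ \hbox{ if (H2) holds},\qquad \alpha=\tfrac12\ \hbox{ otherwise},
\end{equation}
and
$$
\omega=4(s-1)^{s(s+1/2)},\qquad \kappa=(2/\omega)^{1/s},\qquad \eta_i=\kappa^i,\quad i\ge0.
$$
Then $\omega\ge2s\ge4$ and $\kappa^{-1/\alpha}>s-1$. The upper bounds will require $\lambda>2\omega$, which for $s=2$ reads $\lambda>8$.

\subsection{Entropy of the reachable set}

For $a\in\R^n$, let ${\cal R}_a$ be the set of states that $\dot y=f(y,u)$ can reach from $y(0)=a$ in time at most $1$.

\begin{lema}\label{entropy}
For all $a\in\R^n$ and $\eta>0$ we have $H({\cal R}_a,\eta)\le C\eta^{-1/\alpha}$.
\end{lema}

\begin{proof}
The set lies in the unit ball centered at $a$, so we may assume $\eta<1$. Since $\|\dot y\|\le1$, it is enough to cover the states reached at each of $C/\eta$ equally spaced times. Thus it suffices to prove the bound for the states reached at one time $t\le1$. When we estimate Gaussian widths we work with an arbitrary finite family of controls, so that no question of measurability arises.

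Let $\Gamma_t$ be the width of the set of states $y(t)$. From $y(t)=a+\int_0^tf(y,u)\,d\tau$ and Lemma \ref{gauss}(c) we get $\Gamma_t\le\sqrt2\int_0^t(\Gamma_\tau+\Gamma(U))\,d\tau$. Gronwall's lemma gives $\Gamma_t\le C$, and Lemma \ref{gauss}(d) proves the case $\alpha=1/2$.

Assume now (H2). Let $K\ge1$ be an integer and $\rho=1/K$. To a control we associate the signature $S(t)$ of the path with velocity $(u_0,\ldots,u_m)$, which we also denote by $u$. The curve $S$ has speed at most $\sqrt{m+1}$. If $S(l\rho)$ lies in a given ball of radius $\rho$, then $S((l+1)\rho)$ lies in one of $C$ balls of radius $\rho$. The controls therefore split into at most $e^{CK}$ classes such that any two controls $\bar u$, $u$ of one class satisfy
$$
\ell(\sigma(t))\le C\rho,\qquad \sigma(t)=\bar S(t)^{-1}\otimes S(t),\qquad 0\le t\le1.
$$
We fix a class and a control $\bar u$ in it, with trajectory $\bar y$, and let $u$ vary in the class.

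Define $f_\emptyset(y)=y$ and $f_{jI}=Df_I\,f_j$. For $1\le|I|\le s$ these fields are bounded by $C$ and have Lipschitz constant at most $C$. We put
$$
\tilde y(t)=\sum_{|I|\le s}\sigma_I(t)f_I(\bar y(t)),\qquad d=\tilde y-\bar y,\qquad e=y-\tilde y.
$$
Then $\|d\|\le C\rho$ and $e(0)=0$. We have $\dot\sigma=\sigma\otimes u-\bar u\otimes\sigma$, and $\frac d{dt}f_I(\bar y)=\sum_j\bar u_jf_{jI}(\bar y)$ for $|I|<s$. The corresponding terms in $\bar u$ cancel, so that almost everywhere
\begin{equation}\label{tildedot}
\dot{\tilde y}=\sum_{j=0}^mu_j\sum_{|I|<s}\sigma_If_{Ij}(\bar y)+\sum_{|I|=s}\sigma_I\frac d{dt}f_I(\bar y).
\end{equation}
For fixed $t$, let $\gamma$ be a path of length at most $C\rho$ with signature $\sigma(t)$. Let $\hat y$ be the endpoint of the solution of $d\xi=\sum_jf_j(\xi)\,d\gamma_j$ that starts at $\bar y(t)$. Repeated use of the fundamental theorem of calculus along $\xi$ gives
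$$
\|\hat y-\tilde y\|\le C\rho^{s+1},\qquad \Bigl\|f_j(\hat y)-\sum_{|I|<s}\sigma_If_{Ij}(\bar y)\Bigr\|\le C\rho^s.
$$
Together with \eqref{tildedot}, this shows that $\|\dot{\tilde y}-f(\tilde y,u)\|\le C\rho^s$. By Gronwall's lemma, $\|e\|\le C\rho^s$.

We now show that the same bound holds for the Gaussian width. Let $T_j$ be the Taylor polynomial of degree $s-1$ of $f_j(\bar y(t)+\cdot)$ at zero. We write
\begin{equation}\label{edot}
\dot e=\sum_{j=0}^mu_jF_j(d,e)+b,
\end{equation}
where
$$
F_j(d,e)=f_j(\bar y+d+e)-T_j(d),\qquad b=\sum_{j=0}^mu_jT_j(d)-\dot{\tilde y}.
$$
The estimates above give $\|b\|\le C\rho^s$. For almost every fixed $t$, both $d$ and $b$ are polynomials of bounded degree in $(\sigma(t),u(t))$, whose vector coefficients depend only on $\bar y$ and $t$. Hence they lie in a subspace of dimension at most $C$ that is common to the whole class. By Lemma \ref{gauss}(a), the sets of values of $d$ and $b$ have widths at most $C\rho$ and $C\rho^s$, respectively. Moreover, for $\|d\|\le C\rho$ and $\|e\|\le C\rho^s$,
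$$
\|F_j\|\le C\rho^s,\qquad \|D_eF_j\|\le1,\qquad \|D_dF_j\|\le\|e\|+\|d\|^{s-1}\le C\rho^{s-1}.
$$
Let $E_t$ be the set of values of $e(t)$. Integrating \eqref{edot} and applying Lemma \ref{gauss}(b),(c) we obtain
$$
\Gamma(E_t)\le C\int_0^t\bigl(\Gamma(E_\tau)+\rho^s\bigr)\,d\tau,
$$
and so $\Gamma(E_t)\le C\rho^s$. By Lemma \ref{gauss}(d), $H(E_t,\rho^{s+1/2})\le CK$. The values of $d(t)$ are covered by $(CK)^C$ balls of the same radius. Since $y=\bar y+d+e$ and there are at most $e^{CK}$ classes, the states at time $t$ are covered by $e^{CK}$ balls of radius $2K^{-\alpha}$. It remains to take $K$ of order $\eta^{-1/\alpha}$.
\end{proof}

The next lemma extends the estimate to the infinite horizon.

\begin{lema}\label{nets}
For $0<\eta\le1$ there is a set $A_\eta$ with at most $\exp(C\eta^{-1/\alpha})$ points such that every solution of \eqref{sys} satisfies $\dist(y(t),A_\eta)\le\eta e^{2t}$ for all $t\ge0$.
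\end{lema}

\begin{proof}
Let $A^0=\{0\}$. To obtain $A^{l+1}$ we replace each $a\in A^l$ by the centers of a minimal covering of ${\cal R}_a$ with radius $\eta e^{2l}/2$. When this radius is at least $1$ we take the single center $a$. Two trajectories with the same control separate at most by a factor $e$ in unit time. Since $1/e+1/2<1$, induction gives $\dist(y(t),A^{l+1})\le\eta e^{2l}$ for $l\le t\le l+1$. By Lemma \ref{entropy},
$$
\log\#A^l\le C\sum_{k\ge0}(\eta e^{2k})^{-1/\alpha}\le C\eta^{-1/\alpha}.
$$
There are at most $C+\log(1/\eta)$ different sets $A^l$, and we take their union.
\end{proof}

\subsection{Approximation of the time derivatives and of the adjoint states}

Let $\lambda>2\omega$. For a control $u$ with trajectory $y$, the adjoint state is the bounded solution of
\begin{equation}\label{adj}
q(t)=\int_t^\infty e^{-\lambda(\tau-t)}\bigl(\nabla_yg(y,u)+D_yf(y,u)^Tq\bigr)(\tau)\,d\tau .
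\end{equation}
It exists by the contraction principle, and $\|q\|\le1/(\lambda-1)\le1$.

\begin{lema}\label{widths}
Let $\lambda>2\omega$. For every $i\ge0$ there are subspaces $V_i$ and $W_i$ of dimension at most $\exp(C\eta_i^{-1/\alpha})$, with $V_i$ independent of $g$, such that for all controls, all $t\ge0$ and all $u'\in U$
\begin{eqnarray}
\dist(f(y(t),u'),V_i)&\le&4\eta_i^se^{\omega t},\label{wV}\\
\dist(q(t),W_i)&\le&5\eta_i^{s-1}e^{\omega t}.\label{wW}
\end{eqnarray}
\end{lema}

\begin{proof}
We argue by induction, starting with $V_0=W_0=\{0\}$. Let $\eta=\eta_{i+1}$, and let $U_\eta\subset U$ be a set with at most $C\eta^{-2sm}$ points such that every point of $U$ is within $\eta^{2s}$ of it. Let
$$
a\in A_\eta,\qquad \hat u\in U_\eta,\qquad d\in V_i+\R a,\qquad \hat q\in W_i .
$$
We define $V_{i+1}$ as the span of all the values at $d$ of the Taylor polynomials of degree $s-1$ of $f(a+\cdot,\hat u)$. We define $W_{i+1}$ as the span of all the values at $d$ of the Taylor polynomials of degree $s-2$ of $\nabla_yg(a+\cdot,\hat u)+D_yf(a+\cdot,\hat u)^T\hat q$. By multilinearity, $D_i=1+\dim V_i+\dim W_i$ satisfies $D_{i+1}\le C\,\#A_\eta\,\#U_\eta\,D_i^{s-1}$. Therefore
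$$
\log D_{i+1}\le(s-1)\log D_i+C\eta_{i+1}^{-1/\alpha}.
$$
Since $\kappa^{-1/\alpha}>s-1$, we get $\log D_i\le C\eta_i^{-1/\alpha}$.

Integrating \eqref{wV} along the trajectory gives
$$
\dist(y(t),V_i)\le(4/\omega)\eta_i^se^{\omega t}=2\eta^se^{\omega t}.
$$
Let $a$ be a point of $A_\eta$ nearest to $y(t)$, and let $d$ be the orthogonal projection of $y(t)-a$ onto $V_i+\R a$. Then
\begin{equation}\label{ad}
\|d\|\le\eta e^{2t},\qquad \|y(t)-a-d\|\le2\eta^se^{\omega t}.
\end{equation}
In $f(y(t),u')$ we replace $y(t)$ by $a+d$, then $u'$ by a nearest $\hat u$, and then $f$ by its Taylor polynomial. The three errors are at most $2\eta^se^{\omega t}$, $\eta^{2s}$ and $\eta^se^{2st}$. As $\omega\ge2s$, this proves \eqref{wV} for $i+1$.

For the adjoint state we first note that
\begin{equation}\label{landau}
\|D_yf(y,u')-D_yf(y,\hat u)\|\le2\|u'-\hat u\|^{1/2},
\end{equation}
and likewise for $\nabla_yg$. Indeed, $f(\cdot,u')-f(\cdot,\hat u)$ is bounded by $\|u'-\hat u\|$ and its second derivative by $2$, so it suffices to compare its derivative with a central difference of step $\|u'-\hat u\|^{1/2}$. In the bracket of \eqref{adj} we replace $q$ by its projection $\hat q$ onto $W_i$, which has norm at most $1$, and then make the same three replacements as before. By \eqref{wW}, \eqref{ad}, \eqref{landau} and $\eta_i^{s-1}\le(\omega/2)\eta^{s-1}$, the distance from the bracket to $W_{i+1}$ is at most
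$$
(5\omega/2+4+4+2)\,\eta^{s-1}e^{\omega\tau}\le5\omega\,\eta^{s-1}e^{\omega\tau}.
$$
Integrating in $\tau$ and using $\lambda-\omega>\omega$ we obtain \eqref{wW} for $i+1$.
\end{proof}

The space $V_i$ need not be spanned by snapshots. The following lemma remedies this by the determinant argument used for greedy algorithms in \cite{DPW}.

\begin{lema}\label{snap}
Let $\lambda>2\omega$ and $i\ge1$. There are $T$, $M$ and $p$ continuous controls, all independent of $g$, such that $p(M+1)\le\exp(C\eta_i^{-1/\alpha})$ and the span $V$ of their time derivative snapshots satisfies
\begin{equation}\label{resid}
\|Qf(y(t),u')\|\le C\eta_i^se^{\omega t}
\end{equation}
for all solutions $y$ of \eqref{sys}, all $t\ge0$ and all $u'\in U$.
\end{lema}

\begin{proof}
Let $\varepsilon=\eta_i^s\le1/2$, $T=\omega^{-1}\log(1/\varepsilon)$, $M=\lceil T/\varepsilon\rceil$ and $D=1+\dim V_i$. Consider all the vectors $e^{-\omega t_l}\dot y(t_l)$, $1\le l\le M$, given by continuous controls. They have norm at most $1$ and lie within $4\varepsilon$ of $V_i$. We select such vectors one after another, each at distance larger than $12\varepsilon$ from the span of the previous ones, for as long as possible.

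Suppose that $p\ge2D$ vectors have been selected. Their Gram determinant is at least $(12\varepsilon)^{2p}$. The $D$ largest eigenvalues of the Gram matrix have sum at most $p$, and the others have sum at most $16p\varepsilon^2$. By the inequality of arithmetic and geometric means,
$$
(144\varepsilon^2)^p\le(p/D)^D(32\varepsilon^2)^{p-D}\le64^p\varepsilon^{2p-2D}.
$$
Hence the selection stops with $p\le CD\log(1/\varepsilon)$. We take the controls of the selected vectors, or any one continuous control if none was selected.

Any control can be approximated in $L^1(0,T)$ by continuous controls with a prescribed value $u'$ at $t_l$. Therefore $\|Qf(y(t_l),u')\|\le12\varepsilon e^{\omega t_l}$ for all trajectories. This gives \eqref{resid} for $t\le T$, because $T/M\le\varepsilon$. For $t>T$ we have $\|f\|\le1\le\varepsilon e^{\omega t}$.
\end{proof}

\subsection{Error bounds for the optimal value}

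\begin{Theorem}\label{upper}
Assume {\rm(H1)} and $\lambda>2\omega$. Let $\alpha$ be given by \eqref{alpha} and let $r\ge2$.
\begin{itemize}
\item[\rm(i)] There is a set of at most $r$ time derivative snapshots, independent of $g$, whose span $V$ satisfies $|v-v^V|\le C(\log r)^{-s\alpha}$.
\item[\rm(ii)] There is a subspace $V$ with $\dim V\le r$, depending on $f$ and $g$, such that $|v-v^V|\le C(\log r)^{-(2s-1)\alpha}$.
\end{itemize}
Both bounds also hold for $\sup_u|J(u)-J^V(u)|$.
\end{Theorem}

\begin{proof}
For bounded $r$ the trivial estimate $2/\lambda$ suffices. Otherwise we can choose $i\ge1$ with $\eta_i\le C(\log r)^{-\alpha}$ such that both $\dim(V_i+W_i)$ and the number of snapshots in Lemma \ref{snap} are at most $r$. For (i) we take the space of Lemma \ref{snap}, and for (ii) we take $V=V_i+W_i$. In both cases \eqref{resid} holds.

Fix a control and let $e=y-y^V$. Then
$$
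\dot e=Qf(y,u)+P\bigl(f(y,u)-f(y^V,u)\bigr),
$$
and Gronwall's lemma gives $\|e(t)\|\le C\eta_i^se^{\omega t}$. As in \cite[Lemma 4]{FGN}, the Lipschitz-continuity of $g$ now yields $|J(u)-J^V(u)|\le C\eta_i^s$. This proves (i).

For (ii) we integrate the derivative of $e^{-\lambda t}(q,e)$ over $[0,\infty)$. By \eqref{adj},
$$
\int_0^\infty e^{-\lambda t}(\nabla_yg(y,u),e)\,dt=\int_0^\infty e^{-\lambda t}\bigl(q,\dot e-D_yf(y,u)e\bigr)\,dt .
$$
The vector $\dot e-D_yf(y,u)e$ differs from $Qf(y^V,u)$ by at most $\|e\|^2/2$. Also, $g(y,u)-g(y^V,u)$ differs from $(\nabla_yg(y,u),e)$ by at most $\|e\|^2/2$. Consequently
$$
|J(u)-J^V(u)|\le\int_0^\infty e^{-\lambda t}\Bigl(\|Qq\|\bigl(\|Qf(y,u)\|+\|e\|\bigr)+\|e\|^2\Bigr)dt .
$$
By \eqref{wW}, \eqref{resid} and $\lambda>2\omega$, the right-hand side is at most $C\eta_i^{2s-1}$.
\end{proof}

\section{Lower bounds}

We now show that, under (H2), neither exponent in Theorem \ref{upper} can be increased. The control in the example is scalar. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in the subspace.

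\subsection{The controlled system}

For large $n$ we set
$$
K=\lceil8\log n\rceil,\qquad N=n-2K-2,\qquad \eta=K^{-s-1/2}.
$$
We choose a set $\Sigma\subset\{\pm K^{-1/2}\}^K$ of $N$ unit vectors with mutual distances at least $1$. Such a set exists by the Gilbert-Varshamov argument. Indeed, by Hoeffding's inequality, the proportion of sign vectors that differ from a given one in fewer than $K/4$ places is at most $e^{-K/8}\le1/n$.

We fix smooth functions $\chi,\psi\ge0$ with integral $1$. The support of $\chi$ is a compact subset of $(0,1)$, and that of $\psi$ lies in $[1/2-10^{-3},1/2+10^{-3}]$. We write $\chi_l(\theta)=\chi(\theta-l)$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

The state is
$$
y=(\theta,w,x,z)\in\R\times\R\times\mathbb C^K\times\R^\Sigma=\R^n,
$$
where $\mathbb C^K$ is regarded as $\R^{2K}$. We denote by $e_\theta$, $e_w$ and $e_\nu$, $\nu\in\Sigma$, the unit vectors of the coordinates $\theta$, $w$ and $z_\nu$. We define $\Phi:\mathbb C^K\to\R^\Sigma$ by
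$$
\Phi_\nu(X)=\zeta(9\|X-\nu\|^2),\qquad \nu\in\Sigma .
$$
Its components have disjoint supports, and $\Phi(X)=e_\nu$ if $\|X-\nu\|\le1/3$. With ${\rm i}=\sqrt{-1}$, the system is
\begin{equation}\label{example}
\begin{array}{rcl}
\dot\theta&=&1,\\[2pt]
\dot w&=&u+20\chi_4(\theta),\\[2pt]
\dot x_j&=&K^{-s}\,\psi\bigl(K(\theta-1)-j\bigr)\exp(16\pi{\rm i}Kw),\qquad j=0,\ldots,K-1,\\[2pt]
\dot z&=&\eta^s\chi_2(\theta)\,\Phi(x/\eta).
\end{array}
\end{equation}
Thus $\theta$ is a clock. For $1\le\theta\le2$ the variable $x$ records $K$ samples of $w$. For $2\le\theta\le3$ the record decides which component of $z$, if any, is excited.

The running cost will be $g_0+g_\nu$, for some $\nu\in\Sigma$, or $g_0+g_*$, where
\begin{eqnarray*}
g_0&=&-A\int_\theta^\infty\chi(\tau)\,d\tau-\chi_5(\theta)\zeta(w/7)-3\eta^s\chi_3(\theta)\,\zeta\bigl(100\|x/\eta\|^2-97\bigr),\\
g_\nu&=&\chi_3(\theta)\sin\bigl(z_\nu-\eta^s\Phi_\nu(x/\eta)\bigr),\\
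g_*&=&\eta^{s-1}\chi_3(\theta)\Bigl(\zeta(\|z/\eta\|^2)\,z-\eta^s\Phi(x/\eta),\ \Phi(x/\eta)\Bigr).
\end{eqnarray*}
The constant $A>0$, which depends only on $s$ and $\lambda$, is fixed in the proof of Lemma \ref{reduced}. The three terms of $g_0$ are nonpositive. They reward a slow clock, a weak actuator and a shortened record, respectively. The terms $g_\nu$ and $g_*$ reward a missing component of $z$.

\begin{lema}\label{full}
The right-hand side of \eqref{example} has the form $f_0(y)+ue_w$. The norms $\|f_0\|_s$, $\|g_0\|_s$, $\|g_\nu\|_s$ and $\|g_*\|_s$ are bounded independently of $n$, and the bound for $f_0$ does not depend on $\lambda$. For each of the costs above and for every control,
$$
J(u)=v=-A\int_0^1e^{-\lambda t}\int_t^\infty\chi(\tau)\,d\tau\,dt .
$$
\end{lema}

\begin{proof}
At each point at most one component $\dot x_j$ is nonzero, and each derivative of it produces a factor of order $K$. The terms that involve $x/\eta$ or $z/\eta$ are $\eta^s$ times functions of $(\theta,x/\eta,z/\eta)$ whose derivatives are bounded independently of the dimension. In $g_\nu$ such a term appears inside the sine. This proves the bounds.

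For every control $\theta(t)=t$. While $\dot x_j\ne0$, the phase $16\pi Kw$ stays within $16\pi\cdot10^{-3}$ of its value at $t=1+(j+1/2)/K$. Hence, for $t\ge2$, the vector $x$ is constant and
$$
\|x\|^2\ge K\cdot K^{-2s-2}\cos^2(16\pi\cdot10^{-3})\ge0.99\,\eta^2 .
$$
So the third term of $g_0$ vanishes along the trajectory. For $t\ge3$ we have $z=\eta^s\Phi(x/\eta)$, and so $g_\nu$ and $g_*$ vanish. For $5\le t\le6$ we have $w\ge20-6=14$, and so the second term of $g_0$ vanishes.
\end{proof}

\subsection{The reduced problems}

\begin{lema}\label{reduced}
Let $n$ be large enough and let $V\subset\R^n$ be any subspace with $\dim V\le n/2$. There is $\nu\in\Sigma$ such that $v^V\le v-c\eta^s$ for the cost $g_0+g_\nu$. Moreover, $v^V\le v-c\eta^{2s-1}$ for the cost $g_0+g_*$.
\end{lema}

\begin{proof}
Let $\Pi$ be the projection onto the coordinates $(\theta,w,x)$. We have $\sum_\nu\|Pe_\nu\|^2\le n/2$ and $\sum_\nu\|\Pi Pe_\nu\|^2\le2K+2$. The mean over $\Sigma$ of $\|Pe_\nu\|^2+\sqrt N\|\Pi Pe_\nu\|^2$ is therefore at most $1/2+o(1)$. We fix $\nu$ such that
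\begin{equation}\label{nu}
\|Pe_\nu\|^2\le2/3,\qquad \|\Pi Pe_\nu\|\le N^{-1/4}=o(\eta^s).
\end{equation}
We write $\tilde g$ for either $g_\nu$ or $g_*$, and we put
$$
\delta=\|Qe_\theta\|,\qquad \mu=\|Pe_w\|^2 .
$$
A reduced trajectory $y^V=(\theta^V,w^V,x^V,z^V)$ can be written as
$$
y^V=PY,\qquad Y(t)=\int_0^tf(y^V,u)\,d\tau=(t,Y_w,Y_x,Y_z).
$$
We have $\|Y\|\le Ct$ and $\|Y_z\|\le Ct\eta^s$. Since $z^V_\nu=(Y,Pe_\nu)$, \eqref{nu} gives
\begin{equation}\label{znu}
|z_\nu^V-(Y_z,Pe_\nu)|\le t\,o(\eta^s).
\end{equation}
Moreover, at every point,
\begin{equation}\label{gtilde}
|g_\nu|\le(|z_\nu|+\eta^s)\chi_3(\theta),\qquad |g_*|\le2\eta^s\chi_3(\theta).
\end{equation}
Hence, for every control, $\tilde g$ contributes at most $C_1\eta^s$ to $J^V$, where $C_1$ does not depend on $A$.

All the controls that we use vanish on $[0,1]$. On that interval $y^V=tPe_\theta$ and $\theta^V=(1-\delta^2)t$. The first term of $g_0$ is nonpositive, so its contribution to $J^V$ is at most
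\begin{eqnarray*}
v-Ae^{-\lambda}\int_0^1\!\int_{(1-\delta^2)t}^t\chi(\tau)\,d\tau\,dt&\le& v-Ae^{-\lambda}\delta^2\int_0^1\tau(1-\tau)\chi(\tau)\,d\tau\\
&=&v-c_1A\delta^2 .
\end{eqnarray*}
In particular it is at most $v$. We fix $A=10^6(C_1+1)/c_1$ and distinguish three cases.

\emph{Case 1: $\delta\ge10^{-3}\eta$.} Since $\eta^2\ge\eta^s$, the control $u=0$ gives
$$
J^V(0)\le v-(C_1+1)\eta^2+C_1\eta^s\le v-\eta^s.
$$

In the other two cases $\delta<10^{-3}\eta$. Then, for every control,
\begin{equation}\label{clock}
|\dot\theta^V-1|=|(Qe_\theta,f)|\le C\eta .
\end{equation}
Thus $\theta^V$ is increasing, $\theta^V=t+O(\eta)$ on $[0,7]$, and the running cost vanishes for $t\ge7$. Taking $\theta^V$ as the variable of integration we get
\begin{equation}\label{sizes}
\|Y_x\|\le(1+o(1))\eta,\qquad \|Y_z\|\le(1+o(1))\eta^s .
\end{equation}
As $w^V=(Y,Pe_w)$ and $|(e_\theta,Pe_w)|\le\delta$, it follows that
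\begin{equation}\label{w}
w^V=\mu Y_w+O(\eta),\qquad 0\le t\le7 .
\end{equation}

\emph{Case 2: $\delta<10^{-3}\eta$ and $\mu<1/4$.} We take $u=0$ again. Then $0\le Y_w\le20+o(1)$, and \eqref{w} gives $w^V\le7$ on $[0,7]$. The second term of $g_0$ equals $-\chi_5(\theta^V)$. By \eqref{clock}, $J^V(0)\le v-c+C_1\eta^s\le v-\eta^s$ for large $n$.

\emph{Case 3: $\delta<10^{-3}\eta$ and $\mu\ge1/4$.} We choose a control that writes $\nu$ in the record. Let $\phi$ be the continuous function defined as follows. It vanishes outside the intervals $[1+j/K,1+(j+1)/K]$ for which $\nu_j<0$. On each of these it grows with slope $1/4$ in the first quarter, equals $1/(16K)$ in the middle half, and decreases with slope $-1/4$ in the last quarter. The control $u=\dot\phi/\mu$ takes values in $[-1,1]$.

As long as $\theta^V\le4$ we have $Y_w=\phi/\mu$, and so $w^V=\phi+O(\eta)$ by \eqref{w}. Since $K\eta\to0$, \eqref{clock} shows that $\psi(K(\theta^V-1)-j)$ is nonzero only in the middle half of the $j$-th interval. There
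$$
\exp(16\pi{\rm i}Kw^V)={\rm sign}(\nu_j)+o(1),
$$
uniformly in $j$. Let ${\cal I}$ be the set of times at which $\chi_2(\theta^V)$ or $\chi_3(\theta^V)$ is nonzero. For large $n$ we have ${\cal I}\subset[2,5]$, and on ${\cal I}$
$$
Y_w=0,\qquad \|Y_x-\eta\nu\|=o(\eta).
$$
We regard $\nu$ as a vector of $\R^n$ supported in the coordinates $x$, and we let $\xi$ be the $x$-component of $P\nu$. The $x$-component of $Pe_\theta$ has norm at most $\delta$, and $\|Y_z\|=o(\eta)$ because $s\ge2$. Therefore
\begin{equation}\label{record}
\|x^V/\eta-\xi\|\le5\cdot10^{-3}+o(1)\le10^{-2}\qquad\hbox{on }{\cal I}.
\end{equation}

Suppose first that $\|\xi\|\le0.97$. Then $\|x^V/\eta\|^2\le0.98$ on ${\cal I}$, and the third term of $g_0$ equals $-3\eta^s\chi_3(\theta^V)$. By \eqref{znu}, \eqref{gtilde} and \eqref{sizes}, $|\tilde g|\le\frac52\eta^s\chi_3(\theta^V)$. Since $\int_0^\infty e^{-\lambda t}\chi_3(\theta^V)\,dt\ge c$, we obtain $J^V(u)\le v-c\eta^s$.

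Suppose finally that $\|\xi\|>0.97$. We have $(\xi,\nu)=\|P\nu\|^2\ge\|\xi\|^2$, and so
$$
\|\xi-\nu\|^2\le1-\|\xi\|^2<1/16 .
$$
By \eqref{record}, $\|x^V/\eta-\nu\|\le1/3$ and $\Phi(x^V/\eta)=e_\nu$ on ${\cal I}$. Hence, whenever $\chi_3(\theta^V)\ne0$, we have $Y_z=(1+o(1))\eta^se_\nu$. At those times \eqref{nu} and \eqref{znu} give
$$
|z_\nu^V|\le\bigl(\|Pe_\nu\|^2+o(1)\bigr)\eta^s\le\tfrac34\eta^s .
$$
It follows that, along the reduced trajectory,
$$
g_\nu\le-\tfrac15\eta^s\chi_3(\theta^V),\qquad g_*\le-\tfrac14\eta^{2s-1}\chi_3(\theta^V).
$$
The contribution of $g_0$ is at most $v$, so both assertions hold in this case too.
\end{proof}

\subsection{The exact orders}

\begin{Theorem}\label{lower}
Let $s\ge2$ and $\lambda>0$. There are $c>0$ and $n_0$ such that for every $n\ge n_0$ there is a system $\dot y=f_0(y)+ub$ in $\R^n$, with a constant vector $b$ and a scalar control, that satisfies {\rm(H2)} and has the following properties.
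\begin{itemize}
\item[\rm(i)] For every subspace $V$ with $\dim V\le n/2$ there is a cost $g(y)$ with $\|g\|_s\le1$ such that
$$
v-v^V\ge c(\log n)^{-s(s+1/2)} .
$$
\item[\rm(ii)] There is one cost $g(y)$ with $\|g\|_s\le1$ such that, for every subspace $V$ with $\dim V\le n/2$,
$$
v-v^V\ge c(\log n)^{-(2s-1)(s+1/2)} .
$$
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma \ref{full} there is a constant $C_0$, depending only on $s$, such that the right-hand side of \eqref{example} divided by $C_0$ satisfies (H2). By a change of time, the full and reduced values for this system with discount rate $\lambda$ are $C_0$ times those for \eqref{example} with discount rate $C_0\lambda$. We apply Lemma \ref{reduced} with the latter rate and divide the costs by the bound for their norms. It remains to recall that $\eta=\lceil8\log n\rceil^{-s-1/2}$.
\end{proof}

Taking $n=\max(n_0,2r)$, adding zero fields if $m>1$, and using Theorem \ref{upper}, we arrive at the main result.

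\begin{Theorem}\label{main}
Let $s\ge2$, $m\ge1$ and $\lambda>8(s-1)^{s(s+1/2)}$. Let the suprema below run over all dimensions $n$ and all data satisfying {\rm(H1)} and {\rm(H2)}. Then, for all $r\ge2$,
\begin{eqnarray*}
\sup_{n,f}\ \inf_{\dim V\le r}\ \sup_g\,|v-v^V|&\asymp&(\log r)^{-s(s+1/2)},\\
\sup_{n,f,g}\ \inf_{\dim V\le r}\,|v-v^V|&\asymp&(\log r)^{-(2s-1)(s+1/2)},
\end{eqnarray*}
where $\asymp$ means that the quotient of the two sides lies between $c$ and $C$. The first order is attained by POD spaces of time derivative snapshots.
\end{Theorem}

\begin{remark}
Each trajectory of \eqref{example} lies in the space of the coordinates $(\theta,w,x)$ enlarged by one vector $e_\nu$. Take any $p$ continuous controls, with $1\le p\le n/2-2K-2$. For $T$ large and $T/M$ small, the span $V$ of their time derivative snapshots contains the $p$ trajectories, and $\dim V\le n/2$. The tail of the eigenvalues is zero. Since all controls are optimal, $V$ contains an optimal trajectory, for which the first integral in \cite[Lemma 4]{FGN} vanishes. Nevertheless Theorem \ref{lower}(ii) applies. Thus the second integral in that lemma, which involves the reduced optimal control, cannot be omitted, and it cannot be bounded by the tail of the eigenvalues.
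\end{remark}

\begin{remark}
The example satisfies the convexity assumptions (CA) and (CAr) of \cite{FGN}, because $f$ is affine in $u$ and $g$ does not depend on $u$. The inward pointing condition can also be imposed. Let $B$ be the supremum of the norm of the right-hand side of \eqref{example}. We add to it the field $-\beta(\|y\|)y$, where $\beta:\R\to[0,1/20]$ is smooth, has compact support in $(7B,\infty)$ and satisfies $\beta(40B)=1/20$. The full and the reduced fields then point strictly inward on the sphere of radius $40B$, and hence on the facets of any sufficiently close circumscribed polyhedron. No trajectory changes for $t\le7$. In the full problem and in Cases 2 and 3 the clock still increases when it equals $6$, so the running cost still vanishes for $t\ge7$. In Case 1 the new term only damps $z_\nu^V$. Therefore Theorem \ref{lower} remains valid.
\end{remark}

\begin{remark}
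In \cite[Theorems 4 and 5]{FGN} the discount rate is also required to exceed a multiple of $r$ times the Lipschitz constant of $f$. That condition comes from the analysis of the mesh and is not used in \cite[Lemma 4]{FGN}. It does not allow $r$ to grow for a fixed class of problems. We have not imposed it: in our results $\lambda$ is fixed while $r$ varies.
\end{remark}

\section{Conclusions}

We have found the worst-case order, in the number of modes, of the error that Galerkin reduction produces in the optimal value of a discounted problem. The result covers control-affine systems with $s\ge2$ derivatives bounded independently of the dimension and a fixed, sufficiently large discount rate. For $s=2$, the number of modes needed to guarantee an accuracy $\varepsilon$ over this class has a logarithm of order $\varepsilon^{-1/5}$ if the basis ignores the cost, and of order $\varepsilon^{-2/15}$ otherwise. With suitable controls, the time derivative snapshots of \cite{FGN} are of optimal order among bases of the first kind. Using the cost improves the exponent, but the rate remains logarithmic.

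These are worst-case statements, and the controls in Theorem \ref{upper} are not obtained by an efficient algorithm. The example is not a discretized parabolic equation and its cost is not uniformly convex in the control, so it does not contradict the good results reported in \cite{AFV,FGN} with very few modes. It shows that a dimension-independent algebraic rate can only be proved by using additional structure. The exact exponents for dynamics that are not affine in the control are not determined here.

\end{document}
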